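# Complexity and Approximability of Unit-Price Swap Bribery in Bucklin and Fallback Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bucklin and fallback voting find the first level on which some candidates reach a majority, and then compare these candidates' scores. The simplified rules omit this last step. We ask what the step costs a campaign manager who pays one unit for each swap of adjacent candidates in an unweighted election with $n$ voters and $m$ candidates.

Under the simplified rules, a cheapest winning campaign can be found in polynomial time. Under the unsimplified rules, one can get within $\lfloor n/2\rfloor+1$ swaps of the optimum, but getting within $n/2-n^{\varepsilon}$ swaps is NP-hard for every fixed $\varepsilon\in(0,1)$. Bucklin voting admits approximation ratio $O(\min\{n,m\})$. Unless P = NP, it admits no ratio $(n+m)^{1-\varepsilon}$, and fallback voting admits no ratio polynomial in $m$. For both rules, the problem is W[1]-hard in the number of swaps but fixed-parameter tractable in the number of voters.

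## 1 Introduction

Computational social choice offers several ways of measuring how far a candidate is from winning an election. In *swap bribery* (introduced by Elkind et al. [EFS09]), a campaign manager pays for exchanging adjacent candidates in the votes. If all swaps have unit price, the cost of a cheapest campaign is the Kendall tau distance to the nearest election that the candidate wins. Dorn and Schlotter [DS12] showed that this distance is easy to compute for $k$-approval, and Shiryaev et al. [SYE13] used its destructive counterpart to measure the robustness of winners.

Faliszewski, Reisch, Rothe, and Schend [FRRS15] studied Bucklin and fallback voting in their unsimplified form, and they carried several results over from the simplified Bucklin rule with no change in complexity. They also proved that swap bribery is NP-complete for two voters. That proof draws its hardness from the price function of a single vote. With arbitrary prices the simplified rule is hard as well, and zero prices preclude any approximation ratio (see [XC11, EFS09, EF10]). Shift bribery, in contrast, is in P for both forms of the rules [SFE11]. So none of these results reveals what the last step contributes. We remove the prices and ask: *how many swaps does an efficient campaign manager lose because of this step?*

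In the worst case the answer is $n/2$, up to lower-order terms and unless P = NP. The simplified rules can be solved exactly, and $\lfloor n/2\rfloor+1$ further swaps always take care of the last step. Yet for the unsimplified rules it is NP-hard to tell whether $n^{\varepsilon}$ swaps suffice or $n/2-n^{\varepsilon}$ are needed. We also give nearly matching bounds on the approximation ratio, which separate Bucklin from fallback voting. Finally, we show that the two-voter hardness of [FRRS15] gives way, under unit prices, to fixed-parameter tractability in the number of voters.

The closest earlier separation of the two forms of Bucklin voting is due to Dey [Dey19]. In his model each voter has a hard limit on how far her vote may move, whereas here any vote may be changed in any way. Koutecký et al. [KMVS26, Table 1] list the complexity of Bucklin swap bribery as open for unit prices and for the more general additively separable prices. Corollary 3.5 settles both cases for finite electorates. Fixed-parameter tractability in the number of candidates is already known [DS12, KKM18].

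## 2 Preliminaries

### 2.1 Bucklin and Fallback Elections

An election $(C,V)$ has $m$ candidates and $n\ge1$ unweighted votes. In a *fallback election* [BS09], a vote $v$ is a linear order of a set $S_v\subseteq C$ of approved candidates. In a *Bucklin election*, $S_v=C$ for all $v$. Let $\mathrm{pos}_v(c)$ be the position of $c\in S_v$ in $v$. We say that $c$ is *ahead of* $c'$ in $v$ if both are approved and $\mathrm{pos}_v(c)<\mathrm{pos}_v(c')$.

Let $\mathit{score}^i(c)$ be the number of votes that have $c$ on one of the first $i$ positions, with $\mathit{score}^0(c)=0$. Put $h=\lfloor n/2\rfloor$ and $\mathit{maj}=h+1$. The *decisive level* is the least $\ell$ for which some candidate has $\mathit{score}^\ell(c)\ge \mathit{maj}$. Under the *simplified* rules, all these candidates are winners. Under the *unsimplified* rules, which are meant unless stated otherwise, only those with the largest level-$\ell$ score are. If there is no decisive level, the candidates with the most approvals are the winners.

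All results hold in both winner models. We put $\eta=1$ if "$p$ wins" means that $p$ is the unique winner, and $\eta=0$ if it means that $p$ is one of the winners.

**Observation 2.1.** *Suppose that a decisive level exists. Then $p$ is one of the simplified winners if and only if, for some $\ell\in\{1,\dots,m\}$,*

$$\mathit{score}^\ell(p)\ge \mathit{maj}\quad\text{and}\quad \mathit{score}^{\ell-1}(c)\le h\ \text{ for all } c\ne p.\tag{W1}$$

*Under the unsimplified rules, $p$ wins if and only if some $\ell$ satisfies (W1) and*

$$\mathit{score}^\ell(c)\le \mathit{score}^\ell(p)-\eta\ \text{ for all } c\neq p.\tag{W2}$$

For necessity, take the decisive level. For sufficiency, note that if (W1) holds and the decisive level is smaller than $\ell$, then $p$ alone has a majority there.

### 2.2 Basics from Complexity Theory

We use the classes P, NP, FPT, and W[1], and the Exponential Time Hypothesis (ETH). All our lower bounds start from the following problem.

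> **Partitioned Subgraph Isomorphism (PSI)**
>
> **Given:** A graph $H$ with $q\ge1$ edges and no isolated vertices, and a graph $G$ whose vertices are colored with the vertices of $H$.
>
> **Question:** Can one choose a vertex $g_i$ of each color $i$ such that $g_ig_j\in E(G)$ for all $ij\in E(H)$?

We may assume that every edge of $G$ joins colors adjacent in $H$, and that $|E(G)|\ge q$. PSI contains Multicolored Clique, so it is NP-complete and W[1]-hard with parameter $q$ [FHRV09]. Marx [Mar10] proved that, under ETH, it cannot be solved in time $f(q)\,|V(G)|^{o(q/\log q)}$ for any computable $f$.

We also use two standard facts about feasible networks with integer bounds and costs [AMO93]. First, an integral minimum-cost circulation $f^*$ can be computed in polynomial time. Second, so can integer potentials $\varphi$ whose *reduced costs* $\rho(x,y)=\mathrm{cost}(x,y)+\varphi(x)-\varphi(y)$ certify optimality: $f^*$ is at its lower bound where $\rho>0$ and at its upper bound where $\rho<0$. Hence every feasible circulation $f$ satisfies

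$$\mathrm{cost}(f)-\mathrm{cost}(f^*)=\sum_{e}|\rho(e)|\cdot|f(e)-f^*(e)|.\tag{1}$$

## 3 Unit-Price Swap Bribery in Bucklin and Fallback Voting

### 3.1 Definitions and Overview of Results

A *swap* exchanges two adjacent candidates in one vote. As in [FRRS15], swaps in fallback elections take place within the approved part of a vote. For a voting rule $\mathcal E$, define:

> **$\mathcal E$-Constructive Unit-Price Swap Bribery ($\mathcal E$-unit-CUSB)**
>
> **Given:** An election $(C,V)$, a designated candidate $p$, and an integer $k\ge0$.
>
> **Question:** Can at most $k$ swaps make $p$ win under $\mathcal E$?

The destructive variant, $\mathcal E$-unit-DUSB, asks whether at most $k$ swaps can ensure that $p$ does not win.

If fewer than $\mathit{maj}$ voters approve of $p$, then swaps have no effect on whether $p$ wins. We therefore assume that at least $\mathit{maj}$ voters approve of $p$. Let OPT be the least number of swaps that make $p$ win under the unsimplified rule.

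**Table 1: Overview of results for exact unit-price swap bribery**

| | simplified Bucklin and fallback | Bucklin and fallback |
|---|---|---|
| unit-CUSB | P (Thm. 3.3) | NP-complete (Cor. 3.5) |
| unit-DUSB | P (Prop. 3.6) | P (Prop. 3.6) |

Recall that the number of swaps needed to turn $v$ into $v'$ is the number of pairs that they order differently. Exchanging the positions of the two members of such a pair in $v'$ strictly lowers this number.

Conditions (W1) and (W2) involve only two levels, which suggests a compact description of briberies. A *level-$\ell$ plan* specifies, for each vote $v$:

- a set $A_v\subseteq S_v$ of $a_v=\min\{\ell-1,|S_v|\}$ candidates for the first positions, and
- if $|S_v|\ge\ell$, a candidate $b_v\in S_v-A_v$ for position $\ell$.

In vote $v$, the members of $A_v$ have *role 1*, candidate $b_v$ has *role 2*, and all other candidates have *role 3*. Let $\delta_v$ be the number of candidates with role 3 that are ahead of $b_v$ in the original vote, with $\delta_v=0$ if there is no $b_v$. A plan is *normal* if, whenever $b_v=p$, all members of $A_v$ are ahead of $p$ in the original vote. In such a vote, $\delta_v=\mathrm{pos}_v(p)-\ell$.

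**Lemma 3.1.** *Let $\gamma_\ell=\sum_v\binom{a_v+1}{2}$. The cost of a level-$\ell$ plan, that is, the least number of swaps that realize it, is*

$$\sum_{v}\sum_{a\in A_v}\mathrm{pos}_v(a)-\gamma_\ell+\sum_v\delta_v.\tag{2}$$

*A cheapest level-$\ell$ plan satisfying (W1) is normal, and so is a cheapest one satisfying (W1) and (W2).*

**Proof.** If $a$ is the $i$th member of $A_v$ in the order of $v$, then $a$ must pass $\mathrm{pos}_v(a)-i$ candidates outside $A_v$. Moreover, $b_v$ must pass $\delta_v$ candidates with role 3. Keeping the original order within each role inverts no further pair. This proves (2).

Suppose that $b_v=p$ and $p$ is ahead of some $a\in A_v$. Exchanging $a$ and $p$ in the bribed vote lowers the cost. It changes no level-$\ell$ score and raises no rival's level-$(\ell-1)$ score, so it preserves (W1) and (W2). ∎

### 3.2 Results for the Simplified Rules

We adapt the flow model that Dorn and Schlotter [DS12] gave for $k$-approval. Condition (W1) counts the points of $p$ on level $\ell$ but those of the rivals on level $\ell-1$. We handle this with *bypass arcs*.

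The network $\mathcal N_\ell$ has a node $s$, a node for each vote and each candidate, and a node $p_v$ for each vote $v$ that approves of $p$. Its arcs are given in Table 2.

**Table 2: The network $\mathcal N_\ell$**

| arc | bounds | cost |
|---|---|---|
| $s\to v$ | $[a_v,a_v]$ | $0$ |
| $v\to c$, for $c\in S_v-\{p\}$ | $[0,1]$ | $\mathrm{pos}_v(c)$ |
| $c\to s$, for $c\ne p$ | $[0,h]$ | $0$ |
| $v\to p_v$ | $[0,1]$ | $\mathrm{pos}_v(p)$ |
| $s\to p_v$, if $\mathrm{pos}_v(p)\ge\ell$ (bypass) | $[0,1]$ | $\mathrm{pos}_v(p)-\ell$ |
| $p_v\to p$ | $[0,1]$ | $0$ |
| $p\to s$ | $[\mathit{maj},n]$ | $0$ |

The *value* of a circulation is its cost minus $\gamma_\ell$. Let $\mu_\ell$ be the minimum value, with $\mu_\ell=\infty$ if $\mathcal N_\ell$ is infeasible. For a given plan, let $U$ be the set of votes in which $b_v$ exists and differs from $p$.

**Lemma 3.2.**

1. *Every normal level-$\ell$ plan satisfying (W1) yields an integral circulation $f$ such that, for $c\ne p$, $f(v,c)=1$ exactly if $c\in A_v$. The plan costs $\mathrm{value}(f)+\sum_{v\in U}\delta_v$.*
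2. *If $\mu_\ell<\infty$, then a level-$\ell$ plan of cost $\mu_\ell$ satisfying (W1) can be found in polynomial time.*

**Proof.** For the first claim, send one unit from $v$ to each member of $A_v$, through $p_v$ in the case of $p$. Use the bypass arc of $v$ if $b_v=p$. All bounds hold by (W1), and the formula follows from (2).

For the second claim, take an optimal integral circulation and read off $A_v$ from the flow leaving $v$. Suppose that the bypass arc of $v$ is used. Then $p\notin A_v$, because $p_v\to p$ has capacity one. If $p$ were ahead of some $a\in A_v$, we could remove one unit from $v\to a\to s\to p_v$ and add it to $v\to p_v$, which would lower the cost. So all of $A_v$ is ahead of $p$. Setting $b_v=p$ then makes $\delta_v$ equal to the cost of the bypass arc.

In every other vote with $|S_v|\ge\ell$, let $b_v$ be the first candidate outside $A_v$, so that $\delta_v=0$. The resulting plan satisfies (W1) and costs $\mu_\ell$. ∎

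**Theorem 3.3.** *For simplified Bucklin and simplified fallback voting, a cheapest bribery that makes $p$ win can be computed in polynomial time.*

**Proof.** For $\eta=0$, Observation 2.1 and Lemmas 3.1 and 3.2 show that the optimum is $\min_\ell\mu_\ell$, and they provide a bribery of that cost.

For $\eta=1$, candidate $p$ wins exactly if, on some level $\ell-1$ with $2\le\ell\le m+1$, it has a majority and nobody else does. The choices of the sets $A_v$ that achieve this are the integral circulations of $\mathcal N_\ell$ without its bypass arcs. By (2), the cost of such a choice is the value of its circulation. ∎

### 3.3 Results for the Unsimplified Rules

The next theorem implies all our lower bounds. Its proof uses wheels like the truth-setting components in the reduction to three-dimensional matching in [GJ79]. It also uses saturated "guard" candidates, an idea taken from [DS12].

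**Theorem 3.4.** *For each PSI instance $I$ there is a polynomial-time computable number $N$ with $4q\le N\le\mathrm{poly}(|I|)$ such that the following holds. For every integer $R\ge1$ one can construct, in time polynomial in $|I|+R$, a Bucklin election with $4N+7R+7$ candidates and a fallback election with $4N+7$ candidates. Both have $n=2(N+R+1)+\eta$ voters, and in both:*

1. *if $I$ is a yes-instance, then $\mathrm{OPT}\le16q$;*
2. *if $I$ is a no-instance, then $\mathrm{OPT}\ge R$.*

**Proof.** We first restate $I$ as a selection problem. Let $Z$ consist of the following *tips*, each with a *demand* $d(\cdot)$:

- $\alpha_i$ for each color $i$, with demand $\deg_H(i)$;
- $\tau_{g,j}$ for each vertex $g$ of $G$ and each neighbor $j$ of its color in $H$, with demand $1$;
- $\beta$, with demand $2|E(G)|-2q$.

Each vertex and each edge of $G$ has a *wheel*, given by two lists $P$ and $Q$ of tips of equal length:

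- For a vertex $g$ of color $i$, the list $P$ contains all the tips $\tau_{g,j}$, and $Q$ contains $\deg_H(i)$ copies of $\alpha_i$.
- For an edge $gg'$ whose ends have colors $i$ and $j$, let $P=(\beta,\beta)$ and $Q=(\tau_{g,j},\tau_{g',i})$.

Let $w$ be the total length of the lists $P$. Then $\sum_{z\in Z}d(z)=w$. A selection of one list from each wheel is *exact* if every tip $z$ occurs $d(z)$ times in the selected lists.

If $(g_i)$ solves $I$, select $Q$ for the vertices $g_i$ and for the edges $g_ig_j$ with $ij\in E(H)$, and select $P$ elsewhere. This selection is exact, and its lists $Q$ have total length $4q$.

Conversely, consider an exact selection. The demand of $\alpha_i$ forces exactly one vertex $g_i$ of color $i$ to select $Q$. For $ij\in E(H)$, the tip $\tau_{g_i,j}$ must then come from an edge $g_ig'$ with $g'$ of color $j$. That edge also supplies $\tau_{g',i}$, so $g'$ cannot select $P$, and hence $g'=g_j$. Thus $(g_i)$ solves $I$.

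*The candidates.* For a wheel with $P=(P_1,\dots,P_r)$ and $Q=(Q_1,\dots,Q_r)$, introduce new candidates $x_1,\dots,x_r,y_1,\dots,y_r$. With $x_{r+1}=x_1$, form the $2r$ *triples*

$$P_i>x_i>y_i\qquad\text{and}\qquad x_{i+1}>y_i>Q_i\qquad(1\le i\le r).$$

A triple with tip $z$ is *on* in the order $z>x>y$ and *off* in the order $x>y>z$. Changing its state takes two swaps. Initially the $P$-triples are on and the $Q$-triples are off.

Give each $x_i$ demand $1$ and each $y_i$ demand $0$. Let $K$ consist of all these candidates and all tips. Then

$$N:=|K|=2w+|Z|\ge4q\qquad\text{and}\qquad\sum_{c\in K}d(c)=2w.$$

Put $h=N+R+1$. For $1\le i\le h$ let $K_i=\{c\in K\mid i\le h-d(c)\}$, so that each $c\in K$ lies in exactly $h-d(c)$ of these sets.

Let $\ell=N+2$ in the fallback election and $\ell=N+2R+2$ in the Bucklin election. The candidates are $p$, the members of $K$, and $3\ell$ *padding candidates*, split into three blocks of size $\ell$. The Bucklin election also has a set $L=\{\lambda_1,\dots,\lambda_R\}$ of *guards*.

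*The votes.* These are listed in Table 3. Sets are ranked in any fixed order, and the underlined candidate is on position $\ell$. Dots stand for padding candidates, which the $j$th vote takes from block $j \bmod 3$. In group 4 of the Bucklin election, the dots extend through position $\ell$.

A fallback vote approves of the displayed candidates only. A Bucklin vote continues with all remaining padding candidates, and then with everybody else.

**Table 3: The elections in the proof of Theorem 3.4**

| group | votes | fallback election | Bucklin election |
|---|---|---|---|
| 1 | one per triple $a>b>c$ | $\cdots>a>\underline b>c$ | $\cdots>a>\underline b>c>L$ |
| 2 | one per tip $z$ | $\cdots>\underline z$ | $\cdots>\underline z>L$ |
| 3 | one per $i$, $1\le i\le R$ | $K_i$ | $K_i>\cdots>\underline{\lambda_i}>L-\{\lambda_i\}$ |
| 4 | one per $i$, $R<i\le h$ | $p>K_i$ | $p>K_i>L>\cdots$ |
| 5 | $R$ | $\cdots>\underline p$ | $L>\cdots>\underline p$ |
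| 6 | $1+\eta$ | $\cdots>\underline p$ | $\cdots>\underline p$ |

There are $n=2h+\eta$ votes, so indeed $h=\lfloor n/2\rfloor$.

*From a solution of $I$ to a bribery:* Take the exact selection described above. Change the state of every triple in the wheels that select $Q$. This affects $8q$ triples and takes $16q$ swaps.

Within groups 1 and 2, each $c\in K$ is now on position $\ell-1$ exactly $d(c)$ times and on position $\ell$ exactly once. Table 4 shows the resulting scores. They satisfy (W1) and (W2), so $p$ wins.

**Table 4: Scores after the bribery**

| | $p$ | members of $K$, guards | padding candidates |
|---|---|---|---|
| $\mathit{score}^{\ell-1}$ | $N+1$ | $h$ | $\le\lceil n/3\rceil\le h$ |
| $\mathit{score}^{\ell}$ | $h+1+\eta$ | $h+1$ | $\le\lceil n/3\rceil\le h$ |

*From a bribery to a solution of $I$:* Suppose that fewer than $R$ swaps make $p$ win. Then no candidate moves by $R$ or more positions in any vote. In both elections, each $K_i$ therefore stays within the first $\ell-1$ positions of its vote. So do the guards in groups 4 and 5.

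We first show that the decisive level is $\ell$. A swap raises $\mathit{score}^{\ell-1}(p)$ by at most one, so this score is at most $N+R<\mathit{maj}$. Since $p$ wins, the decisive level is at least $\ell$. On the other hand, some candidate has a majority on level $\ell$:

- In the Bucklin election, each of the $R$ guards starts with level-$\ell$ score $h+1$, and a swap lowers the score of at most one candidate.
- In the fallback election, every vote of group 1 gives $K$ at least two level-$\ell$ points, and every vote of group 2 gives it one. So $K$ has at least $4w+|Z|+(Nh-2w)=N(h+1)$ points on level $\ell$.

In groups 1–3, candidate $p$ is disapproved or starts behind all $3\ell$ padding candidates. Hence $\mathit{score}^\ell(p)\le h+1+\eta$. As $p$ wins on level $\ell$, we obtain

$$\mathit{score}^{\ell-1}(c)\le h\quad\text{and}\quad \mathit{score}^{\ell}(c)\le h+1\qquad\text{for all }c\ne p.\tag{3}$$

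Next we claim that, in a vote of group 1 or 2, the first $\ell$ positions hold only its displayed padding candidates and its displayed members of $K$. This is trivial in the fallback election.

In the Bucklin election, candidates placed behind $L$ in groups 1–3 start on position $\ell+R$ or later, so they cannot reach position $\ell$. In particular, every vote of group 3 keeps a guard among its first $\ell$ positions. Groups 4 and 5 give each guard $h$ further points. The guards thus receive at least $R(h+1)$ level-$\ell$ points from groups 3–5. By (3), they receive none from groups 1 and 2. This proves the claim.

Now consider the roles of the members of $K$ within groups 1 and 2. By (3), each $c\in K$ has role 1 at most $d(c)$ times, and it has role 1 or 2 at most $d(c)+1$ times. Summed over $K$, these bounds are $2w$ and $4w+|Z|$.

By the claim, each of the $2w$ triples has at least one member with role 1, and at least two members with role 1 or 2. Also, each tip has role 1 or 2 in its vote of group 2. So all these upper and lower bounds are attained. It follows that:

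- every triple has exactly one member in each role;
- every tip $z$ has role 2 in its vote of group 2, so it has role 1 in exactly $d(z)$ triples and role 2 in none;
- every $x_i$ has role 1 in one of its two triples and role 2 in the other;
- every $y_i$ has role 2 in one of its two triples and role 3 in the other.

Hence every triple is on or off, and two triples that share an $x_i$ or a $y_i$ are in opposite states. In each wheel, the triples that are on are therefore exactly the $P$-triples or exactly the $Q$-triples. This gives an exact selection, so $I$ is a yes-instance. ∎

Taking $R=16q+1$ and $k=16q$ gives NP-hardness. Membership in NP follows by guessing the bribed votes.

**Corollary 3.5.** *Unit-CUSB is NP-complete for Bucklin and for fallback voting.*

We now turn to the destructive case, which is NP-complete for two voters with arbitrary prices [FRRS15]. For unit prices it yields to a routine dynamic program, similar to the one that Kaczmarczyk and Faliszewski [KF18] use for destructive shift bribery.

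**Proposition 3.6.** *Unit-DUSB is in P for Bucklin and fallback voting, simplified or not.*

**Proof.** Under the unsimplified rules, $p$ fails to win exactly if there are $c\neq p$ and $\ell$ with

$$\mathit{score}^{\ell-1}(p)\le h,\qquad \mathit{score}^\ell(c)\ge \mathit{maj},\qquad \mathit{score}^\ell(c)>\mathit{score}^\ell(p)-\eta.$$

For necessity, take the decisive level and a winner $c\ne p$. For sufficiency, note that if $p$ won, the first two conditions would make $\ell$ the decisive level, contradicting the third. Under the simplified rules, drop the third condition if $\eta=1$, and replace it by $\mathit{score}^\ell(p)\le h$ if $\eta=0$.

Fix $c$ and $\ell$. Once the new positions of $p$ and $c$ in a vote are chosen, it is cheapest to keep the other candidates in their original order. Each vote thus has $O(m^2)$ relevant options. Going through the votes one by one, we store the least cost for each of the $O(n^3)$ values of the three scores above. ∎

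## 4 Approximate Swap Bribery

### 4.1 Definitions and Overview of Results

We consider polynomial-time algorithms that return a bribery making $p$ win under the unsimplified rule. Such an algorithm has *additive error* $a$ if it uses at most $\mathrm{OPT}+a$ swaps. It has *ratio* $a$ if it uses at most $a\cdot\mathrm{OPT}$ swaps.

**Table 5: Overview of approximation results, for every fixed $\varepsilon\in(0,1)$**

| measure | rule | achievable | impossible unless P = NP (Thm. 4.3) |
|---|---|---|---|
| additive error | both | $\lfloor n/2\rfloor+1$ (Thm. 4.1) | $n/2-n^\varepsilon$ |
| ratio in $n$ | both | $1+\varepsilon n$ (Thm. 4.1) | $n^{1-\varepsilon}$ |
| ratio in $m$ | Bucklin | $12m$ (Thm. 4.2) | $m^{1-\varepsilon}$ |
| ratio in $m$ | fallback | – | every polynomial in $m$ |

### 4.2 Results for Approximate Swap Bribery

**Theorem 4.1.** *For Bucklin and fallback voting,*

$$\min_\ell\mu_\ell\le\mathrm{OPT}\le\min_\ell\mu_\ell+\mathit{maj}.$$

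*Additive error $\mathit{maj}$ is achievable in polynomial time, and so is ratio $1+\varepsilon n$ for every fixed $\varepsilon>0$.*

**Proof.** Use Theorem 3.3 to make $p$ one of the simplified winners with $\min_\ell\mu_\ell$ swaps. This number is at most OPT, since every winner is a simplified winner.

Let $j$ be the resulting decisive level. If $j=1$, then $p$ is the unique winner. Otherwise, move $p$ from position $j$ to position $j-1$ in $\mathit{maj}-\mathit{score}^{j-1}(p)$ votes. Now $p$ alone has a majority on level $j-1$, so $p$ is the unique winner.

For the ratio, first try all sequences of at most $\lceil1/\varepsilon\rceil$ swaps, and return a shortest successful one if there is one. Otherwise $\mathit{maj}\le n\le\varepsilon n\cdot\mathrm{OPT}$, and the algorithm above suffices. ∎

When the votes are complete, the loss can also be bounded in terms of the number of candidates.

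**Theorem 4.2.** *For Bucklin voting, ratio $12m$ is achievable in polynomial time.*

**Proof.** For a level $\ell$, let $M[c,i]$ be the number of votes in which $c$ currently has role $i$. Call a nonnegative integer matrix $M'$ a *target* if it has the same row and column sums as $M$ and satisfies (W1) and (W2). Here we read $M'[c,1]$ as $\mathit{score}^{\ell-1}(c)$ and $M'[c,1]+M'[c,2]$ as $\mathit{score}^\ell(c)$.

We compute a level and a target that minimize $\Delta=\sum_{c,i}|M[c,i]-M'[c,i]|$. Once $\ell$ and the row of $p$ are fixed, the other rows are linked only through the column sums. A dynamic program over the rows, storing partial column sums, therefore finds the minimum in polynomial time. One swap changes the entries of $M$ by at most $4$ in total, so $\Delta\le4\cdot\mathrm{OPT}$.

It remains to show that, while $\Delta>0$, at most $6m$ swaps lower $\Delta$ by at least $2$. Since the row and column sums agree, there are candidates $c\ne c'$ and roles $i\ne j$ with

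$$M[c,i]>M'[c,i],\qquad M[c,j]<M'[c,j],\qquad M[c',j]>M'[c',j].$$

Pick a vote $u$ in which $c$ has role $i$, and a vote $v$ in which $c'$ has role $j$. Assign role $j$ to $c$ in $u$, and role $i$ to $c'$ in $v$. Three entries of $M$ move towards $M'$ and a fourth changes by one, so $\Delta$ drops by at least $2$.

If $u\ne v$, the role assignment needs a repair. Vote $u$ has one candidate too many in role $j$ and one too few in role $i$, and the opposite holds for $v$. Form a directed multigraph on the three roles with one arc per candidate, leading from its role in $u$ to its role in $v$. Outdegree minus indegree is $2$ at $j$, $-2$ at $i$, and $0$ at the third role.

No arc leaves the set of roles reachable from $j$, so this set contains $i$. Take a path from $j$ to $i$ with at most two arcs. For each candidate on this path, exchange its roles in $u$ and $v$. This restores the correct role sizes in both votes and leaves $M$ unchanged.

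In each affected vote, at most three candidates have changed roles. The others can keep their relative order, so $3m$ swaps per vote suffice. There are at most $2\cdot\mathrm{OPT}$ rounds, which gives at most $12m\cdot\mathrm{OPT}$ swaps. ∎

The next theorem shows that neither algorithm can be improved much.

**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$.*

1. *For both rules, it is NP-hard to distinguish $\mathrm{OPT}\le n^\varepsilon$ from $\mathrm{OPT}\ge n/2-n^\varepsilon$. Unless P = NP, no polynomial-time algorithm has additive error $n/2-n^\varepsilon$ for all large $n$, and none has ratio $(n+m)^{1-\varepsilon}$.*
2. *Unless P = NP, no polynomial-time algorithm for fallback voting has ratio $m^a$, for any constant $a$.*
3. *Let $\omega$ be positive, computable, nondecreasing, and unbounded. Unless FPT = W[1], no polynomial-time algorithm for either rule has ratio $(n+m)/\omega(n+m)$.*

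**Proof.** We apply Theorem 3.4. An algorithm that uses fewer than $R$ swaps on all yes-instances decides PSI. We may assume that $N$ is large.

For the first claim, let $R=N^{\lceil2/\varepsilon\rceil}$. Then $n^\varepsilon\ge R^\varepsilon\ge N^2$, $16q\le4N$, and $R\ge n/2-N-2$. This gives the stated gap. On a yes-instance, additive error $n/2-n^\varepsilon$ yields at most $4N+n/2-N^2<R$ swaps. Since $n+m=O(R)$, ratio $(n+m)^{1-\varepsilon}$ yields $O(NR^{1-\varepsilon})=O(R/N)$ swaps, which is also less than $R$.

For the second claim, we may take $a$ to be a positive integer. The fallback election has $m=4N+7$ candidates regardless of $R$, so we choose $R=16q\,m^a+1$.

For the third claim, compute $R_0=R_0(q)$ with $\omega(R_0)>400q$, and let $R=\max\{N,R_0\}$. Then $R\le n+m\le25R$. On a yes-instance the algorithm uses at most $16q\cdot25R/\omega(R_0)<R$ swaps. This puts PSI with parameter $q$ in FPT. ∎

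## 5 Swap Bribery with Few Swaps or Few Voters

### 5.1 Overview of Results

We now parameterize unit-CUSB for the unsimplified rules. The budget does not make the problem fixed-parameter tractable unless FPT = W[1] (Corollary 5.1). The number of voters does (Theorem 5.3).

### 5.2 Results for Few Swaps

Trying all swap sequences takes time $(nm)^{O(k)}$. Under ETH, this is close to optimal.

**Corollary 5.1.** *For Bucklin and fallback voting, unit-CUSB is W[1]-hard with parameter $k$. So is distinguishing $\mathrm{OPT}\le k$ from $\mathrm{OPT}>\psi(k)$, for every computable $\psi$ with $\psi(k)\ge k$. Under ETH, unit-CUSB cannot be solved in time $f(k)\,(nm)^{o(k/\log k)}$ for any computable $f$.*

**Proof.** Apply Theorem 3.4 with $k=16q$ and $R=\psi(k)+1$. For $\psi(k)=k$ the reduction takes polynomial time and is linear in the parameter, so Marx's bound carries over. ∎

### 5.3 Results for Few Voters

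Once the candidates $b_v$ are known, the rest of an optimal plan can be found by a flow computation. Indeed,

$$\delta_v=\mathrm{pos}_v(b_v)-1-|\{a\in A_v\mid a\text{ is ahead of }b_v\}|,$$

so (2) becomes linear in the indicators of the sets $A_v$.

Let $n_c$ be the number of votes with $b_v=c$. Conditions (W1) and (W2) hold exactly if there is a $t\in\{\mathit{maj},\dots,n\}$ such that $p$ lies in at least $t-n_p$ of the sets $A_v$, and each $c\neq p$ lies in at most $\min\{h,\,t-\eta-n_c\}$ of them. For each $t$, this is a minimum-cost flow problem between votes and candidates. We call solving these problems *completing* the choice $(b_v)$.

There may be $m^n$ choices of $(b_v)$. We use reduced costs to cut this down to a number that depends on $n$ alone.

Fix $\ell$ with $\mu_\ell<\infty$, let $f^*$, $\varphi$, and $\rho$ be as in Section 2.2 for $\mathcal N_\ell$, and put $D=\mathit{maj}$. For $c\ne p$, set $\rho(v,c)=+\infty$ if $c\notin S_v$. Call $c\neq p$ *free* in $v$ if $|\rho(v,c)|\le D$, and *excluded* in $v$ if $\rho(v,c)>D$.

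We *pin* $p$ and, in each vote, the first $D+1$ approved candidates that are excluded there (all of them if there are fewer). Then we partition $C$ into *classes* $T$, each with a set $V_T$ of votes:

- Each pinned candidate forms a class of its own, and $V_T$ consists of the votes that approve of it.
- Two unpinned candidates share a class if they are ahead of $p$ in the same votes, and if their numbers $\rho(v,\cdot)$ for $v\in V$ and $\rho(\cdot,s)$ agree after truncation to $[-D-1,D+1]$. Here $V_T$ consists of the votes in which the members of $T$ are free.

There are at most $1+n(D+1)+2^n(2D+3)^{n+1}=2^{O(n\log n)}$ classes.

If $c\neq c'$ lie in $T$ and $v\in V_T$, then $\rho(v,c)=\rho(v,c')$, and hence

$$\mathrm{pos}_v(c)-\mathrm{pos}_v(c')=\varphi(c)-\varphi(c').\tag{4}$$

So all votes in $V_T$ rank $T$ in the same order, which we denote by $<_T$, with better-ranked candidates first. If $V_T$ is empty, let $<_T$ be arbitrary.

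A *signature* consists of:

- a list $T_1,\dots,T_r$ of $r\le2n$ classes, possibly with repetitions;
- for each vote $v$, a linear order $\prec_v$ of the indices $\{i\mid v\in V_{T_i}\}$;
- for each vote $v$ with $|S_v|\ge\ell$, a label, which is one of these indices or, if $p\in S_v$, the symbol $p$.

There are $2^{O(n^2\log n)}$ signatures. Algorithm 1 tries all of them. Its while-loop is the standard propagation for constraints that are closed under taking minima (cf. Jeavons and Cooper [JC95]).

> **Algorithm 1: Unit-CUSB with few voters**
>
> For each $\ell\le m$ with $\mu_\ell<\infty$ and each signature:
>
> 1. For $1\le i\le r$, let $e_i^*$ be the first member of $T_i$.
> 2. While there are $v$ and $i\prec_v j$ such that $e_i^*$ is not ahead of $e_j^*$ in $v$, replace $e_j^*$ by its successor in $T_j$. If there is no successor, discard the signature.
> 3. Set $b_v=e_i^*$ if $v$ has label $i$, and $b_v=p$ if $v$ has label $p$. Complete this choice.
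>
> Return the cheapest plan found.

For the analysis, fix a level $\ell$ and a level-$\ell$ plan $\Pi$ of cost OPT that satisfies (W1) and (W2). The *pattern* of a candidate is the vector of its $n$ roles in $\Pi$. Positions and the phrase "ahead of" refer to the original votes. We first show that members of a class are nearly interchangeable.

**Lemma 5.2.** *We have $\sum_{v\in U}\delta_v\le D$. Moreover, every class $T$ has the following properties.*

1. *If $v\notin V_T$, then the members of $T$ all have role 1 in $v$ or all have role 3. In the latter case, if $v\in U$, none of them is ahead of $b_v$.*
2. *Permuting the patterns among the members of $T$ yields a plan that satisfies (W1) and (W2). It changes neither $\sum_v\sum_{a\in A_v}\mathrm{pos}_v(a)$ nor any $\delta_v$ with $v\notin U$.*

**Proof.** The plan $\Pi$ is normal by Lemma 3.1. Let $f$ be its circulation from Lemma 3.2. By Theorem 4.1,

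$$(\mathrm{value}(f)-\mu_\ell)+\sum_{v\in U}\delta_v=\mathrm{OPT}-\mu_\ell\le D.$$

Both summands are nonnegative, which gives the bound on $\sum_{v\in U}\delta_v$. By (1), it also follows that $f$ agrees with $f^*$ on every arc with $|\rho|>D$.

Both properties are trivial for a pinned candidate, so let $T$ consist of unpinned candidates.

For the first property, let $v\notin V_T$. If $\rho(v,\cdot)<-D$ on $T$, then all members have role 1. Otherwise they are all excluded in $v$, and no excluded candidate has role 1. If $v\notin U$, they therefore have role 3.

Now let $v\in U$, and suppose that some $c\in T$ equals $b_v$ or is ahead of $b_v$. All excluded candidates ahead of $c$ have role 3 and are ahead of $b_v$, so there are at most $D$ of them. Then $c$ is pinned, a contradiction.

For the second property, note that the permutation changes roles only in votes of $V_T$, which approve of all members of $T$. So the result is a plan. It satisfies (W1) and (W2), since it only permutes the scores of rivals of $p$. If $b_v=p$, then $\delta_v$ is unchanged, because all or none of the members of $T$ are ahead of $p$ in $v$.

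For the sum of positions, we may assume that $|T|\ge2$ and $V_T\ne\emptyset$. By (4), the numbers $\rho(c,s)=\varphi(c)-\varphi(s)$ for $c\in T$ are pairwise distinct. They agree after truncation, so they are all larger than $D$ or all smaller than $-D$. Hence $f(c,s)$ is the same for all $c\in T$.

By the first property, all members of $T$ then have role 1 in the same number $\kappa$ of votes of $V_T$. By (4), there are constants $\theta_v$ with $\mathrm{pos}_v(c)=\theta_v+\varphi(c)$ for all $v\in V_T$ and $c\in T$. Therefore

$$\sum_{v\in V_T}\ \sum_{c\in A_v\cap T}\mathrm{pos}_v(c)=\sum_{v\in V_T}\theta_v\,|A_v\cap T|+\kappa\sum_{c\in T}\varphi(c),$$

and the right-hand side is invariant under permuting the patterns. ∎

**Theorem 5.3.** *For Bucklin and fallback voting, Algorithm 1 computes a cheapest winning bribery in time $2^{O(n^2\log n)}\cdot m^{O(1)}$. Thus unit-CUSB is fixed-parameter tractable in the number of voters.*

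**Proof.** For each signature, the while-loop makes at most $2nm$ replacements, and completing a choice takes polynomial time. This gives the running time. Every plan that is found satisfies (W1) and (W2). It remains to show that one of them costs OPT.

Call a candidate *critical* if, for some $v\in U$, it equals $b_v$, or it has role 3 and is ahead of $b_v$. By Lemma 5.2, such a vote $v$ belongs to $V_T$, where $T$ is the candidate's class. By the same lemma there are $r\le n+D\le2n$ critical candidates, say $e_1,\dots,e_r$. Their classes, their relative order in the votes, and the identities of the $b_v$ define a signature. Consider the iteration for this signature.

We claim that $e_i^*\le_{T_i}e_i$ for all $i$ throughout the while-loop. This holds initially. If $e_j^*$ is replaced because of $i\prec_vj$, then

$$\mathrm{pos}_v(e_j^*)\le\mathrm{pos}_v(e_i^*)\le\mathrm{pos}_v(e_i)<\mathrm{pos}_v(e_j).$$

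So the successor of $e_j^*$ exists and does not come after $e_j$. This proves the claim, and it shows that the signature is not discarded.

The final candidates $e_i^*$ are distinct. Indeed, if $T_i=T_j$ with $i\ne j$, then $V_{T_i}$ is nonempty, so some $\prec_v$ compares $i$ and $j$.

Define a permutation $\sigma$ of $C$ as follows. Let $\sigma(e_i)=e_i^*$. In each class $T$, map the noncritical members in increasing order onto the members that are not among the $e_i^*$. Every initial segment of $T$ contains at least as many of the $e_i^*$ as of the $e_i$. Hence

$$c\le_T\sigma(c)\qquad\text{for every noncritical }c\in T.\tag{5}$$

Let $\Pi^*$ be the plan in which $\sigma(c)$ receives the pattern of $c$. Its candidates with role 2 are $b_v^*=\sigma(b_v)$, which is the choice made in step 3. By Lemma 5.2, applied to each class, $\Pi^*$ satisfies (W1) and (W2). By the same lemma and (2), it is optimal provided that $\delta_v^*\le\delta_v$ for all $v\in U$.

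So let $v\in U$. By the claim, $b_v^*$ equals $b_v$ or is ahead of it in $v$. Suppose that $\sigma(c)$ has role 3 in $\Pi^*$ and is ahead of $b_v^*$. Then $c$ has role 3 in $\Pi$, and $\sigma(c)$ is ahead of $b_v$. By the first property of Lemma 5.2, the class $T$ of $c$ and $\sigma(c)$ satisfies $v\in V_T$.

If $c$ were noncritical, then (5) would place $c$ ahead of $b_v$, which would make it critical. So $c$ is critical. The while-loop has terminated, so $v$ orders $c$ and $b_v$ in the same way as $\sigma(c)$ and $b_v^*$. Thus $c$ is ahead of $b_v$.

Hence $\sigma^{-1}$ maps the candidates counted by $\delta_v^*$ injectively to candidates counted by $\delta_v$. So $\Pi^*$ is optimal, and step 3 finds a plan of cost OPT. ∎

## References

[AMO93] R. Ahuja, T. Magnanti, and J. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[BS09] S. Brams and R. Sanver. Voting systems that combine approval and preference. In *The Mathematics of Preference, Choice, and Order*, pages 215–237. Springer, 2009.

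[Dey19] P. Dey. Local distance constrained bribery in voting. arXiv:1901.08711, 2019.

[DS12] B. Dorn and I. Schlotter. Multivariate complexity analysis of swap bribery. *Algorithmica*, 64(1):126–151, 2012.

[EF10] E. Elkind and P. Faliszewski. Approximation algorithms for campaign management. In *Proceedings of WINE 2010*, pages 473–482, 2010.

[EFS09] E. Elkind, P. Faliszewski, and A. Slinko. Swap bribery. In *Proceedings of SAGT 2009*, pages 299–310, 2009.

[FHRV09] M. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

[FRRS15] P. Faliszewski, Y. Reisch, J. Rothe, and L. Schend. Complexity of manipulation, bribery, and campaign management in Bucklin and fallback voting. *Autonomous Agents and Multi-Agent Systems*, 29:1091–1124, 2015. Preprint arXiv:1307.7322, 2013.

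[GJ79] M. Garey and D. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[JC95] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

[KF18] A. Kaczmarczyk and P. Faliszewski. Algorithms for destructive shift bribery. arXiv:1810.01763, 2018.

[KKM18] D. Knop, M. Koutecký, and M. Mnich. Voting and bribing in single-exponential time. arXiv:1812.01852, 2018.

[KMVS26] M. Koutecký, N. Melissinos, T. A. Vu, and L. Sabater. Continuous computational social choice: A case study in bribery. arXiv:2608.25444, 2026.

[Mar10] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[SFE11] I. Schlotter, P. Faliszewski, and E. Elkind. Campaign management under approval-driven voting rules. In *Proceedings of AAAI 2011*, pages 726–731, 2011. Full version arXiv:1501.00387.

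[SYE13] D. Shiryaev, L. Yu, and E. Elkind. On elections with robust winners. In *Proceedings of AAMAS 2013*, 2013.

[XC11] L. Xia and V. Conitzer. Determining possible and necessary winners given partial orders. *Journal of Artificial Intelligence Research*, 41:25–67, 2011.
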